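# THE EXACT ERROR EXPONENT OF BEST-ARM IDENTIFICATION WITH ULTRA-HIGH-DIMENSIONAL RANDOM BINARY FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection of the best of $K$ systems whose expected payoffs are linear in $d$ known features. The unknown parameter has at most $s$ non-zero entries, the noise is normal with variance $\sigma^2$, and the best system leads by at least $\Delta\le\sigma$, with $s$, $\sigma$, and $\Delta$ known. For random $\pm1$ features with $(\log K)^2\ll\log d\ll s\ll K/\log d$, we determine the exponent of the minimax probability of false selection over all dynamic policies, including its constant, on both sides of the critical budget $T_c=2\sigma^2s^2\log(d/s)/\Delta^2$. Below $T_c$, the features give no benefit to leading order. Above $T_c$, the exponent is the reliability function of the infinite-bandwidth Gaussian channel, and one LASSO fit followed by a short elimination stage attains it. The regularization parameter is explicit: it decreases like $1/\sqrt T$ until the budget $T$ reaches $4T_c$, and then tends to $\Delta/(4s)$. In the large-budget limit, where $d\ge K$ can replace the lower bound on $\log d$, the LASSO is also asymptotically optimal under static sampling, and dynamic sampling improves the decay rate by a factor tending to four.

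## 1 INTRODUCTION

We consider a decision maker who has a fixed number of samples with which to find the system (or arm) having the highest expected payoff. When there are many systems, estimating each payoff separately is expensive. If the payoffs depend linearly on a few of many known features, then a sample from one system is informative about all the others, and the LASSO (Tibshirani 1996) is a natural way to extract this information.

Ahn et al. (2024) analyze this approach when features outnumber systems. They characterize the large deviations rate of false selection for the LASSO under static sampling, and they observe that this rate is maximized by a regularization parameter that does not vanish as the budget grows. This conflicts with the usual tuning of order $1/\sqrt T$. They also propose a dynamic policy, leaving open both performance guarantees and the comparison with other estimators. Behind these issues lies one question: how much can high-dimensional features reduce the probability of false selection, and does the LASSO deliver all of that reduction?

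We answer this question for random binary features and normal noise. The criterion is the worst case over $s$-sparse parameters whose best system leads by a known margin $\Delta$, and the growth conditions are Assumptions 1 and 2 below. There are three contributions.

First, we find a sharp critical budget $T_c$. Below it, no dynamic policy has a better leading-order exponent than a policy that discards the features. An analysis that first lets $T\to\infty$ cannot detect this transition.

Second, we determine the optimal exponent at all budgets exceeding $T_c$ by a constant factor, and we attain it with a single LASSO fit followed by elimination. The tuning reconciles the two prescriptions above. The $1/\sqrt T$ rule is optimal between $T_c$ and $4T_c$, and a rule with a positive limit is optimal afterwards.

Third, under Assumption 1 alone, we obtain the optimal large deviations rates. They are asymptotic to $\Delta^2/(16\sigma^2s)$ for static policies and to $\Delta^2/(4\sigma^2s)$ for dynamic policies. The LASSO attains both, so no other estimator improves on it to leading order, whatever its computational cost.

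In the best-arm identification literature, the closest work is that of Yavas and Tan (2023), who obtain dimension-free exponents for sparse linear bandits. They allow general features and gap profiles, but they require a known lower bound on the non-zero coefficients, and their optimality statements hold up to constant factors. We impose no condition on the size of the coefficients. Hao et al. (2020) study regret in sparse models, while Maiti et al. (2026) and Peng and Yang (2026) quantify the value of adaptivity up to constant or logarithmic factors. For problems without features, Hassidim et al. (2020) find the sharp constant that reappears here below $T_c$, with a lower bound for elimination algorithms. We are not aware of an earlier sharp threshold or exact minimax exponent for sparse best-arm identification.

In statistics, the order $s^2\log d$ of our threshold is suggested by results on linear functionals of sparse vectors (Cai and Guo 2017; Collier et al. 2017). The tuning level $\sigma\sqrt{2\log(d/s)/T}$ and the comparison of the LASSO with soft thresholding are familiar from work on squared error (Bellec 2018; Guo et al. 2024). Reeves et al. (2019) prove a sharp recovery transition for non-adaptive designs, and Arias-Castro et al. (2013) bound the benefit of adaptive sensing up to constants.

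Our exponent is the one that governs orthogonal signaling in white noise (Gallager 1968), and our lower bound adapts the sphere-packing and straight-line ideas of Shannon et al. (1967). It also draws on soft covering (Wyner 1975; Cuff 2016) and on second-moment arguments for sparse regression codes (Venkataramanan and Tatikonda 2017). The new difficulty is that the policy sees the whole feature matrix and may concentrate its samples in response to the data. We address it with a covering lemma that is uniform over sampling histories and a change of measure that switches at a stopping time.

Section 2 formulates the problem, and Section 3 analyzes the regularization parameter. Section 4 presents the policy and the main results. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 PROBLEM FORMULATION

For a vector $\mathbf u$, we write $\|\mathbf u\|_0$ for its number of non-zero entries and $\mathbf u_I$ for its restriction to an index set $I$. We also use the norm $\|\mathbf u\|_*:=\|\mathbf u\|_2+\|\mathbf u\|_1/\sqrt s$. The relation $f\sim g$ means that $f/g\to1$.

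### 2.1 Model Preliminaries

System $k\in\{1,\dots,K\}$ has a known feature vector $\mathbf x_k=(x_{kj})_{j\le d}\in\{-1,1\}^d$. Sampling it in stage $t$ yields
$$y_{k,t}=\mathbf x_k^\top\theta_0+\varepsilon_{k,t},$$
where the noise terms are independent $N(0,\sigma^2)$ variables. The matrix $\mathbf X=(\mathbf x_1,\dots,\mathbf x_K)$ is drawn once, with independent uniform signs, and is then held fixed. Our results thus describe all but a vanishing fraction of binary feature matrices.

We consider a sequence of problems in which $K\to\infty$ and the other parameters may depend on $K$. Limits of quantities that depend on $\mathbf X$ are in probability.

**Assumption 1** We have $K\le d$, $\log d=o(s)$, $s\log d=o(K)$, and $0<\Delta\le\sigma$.

**Assumption 2** We have $(\log K)^2=o(\log d)$.

For example, the growth conditions hold if $\log d=(\log K)^3$ and $s=\lfloor K^c\rfloor$ with $0<c<1$. Define
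$$C:=\frac{T\Delta^2}{2\sigma^2s},\qquad R:=s\log\frac ds,\qquad T_c:=\frac{2\sigma^2sR}{\Delta^2},$$
so that $C/R=T/T_c$. Assumption 1 implies that $s=o(R)$. Let $m_0:=\min\{K,\lceil R\sqrt s\rceil\}$, $q_0:=\lceil\sqrt{s\log d}\rceil$, and $\Sigma_m:=m^{-1}\sum_{k\le m}\mathbf x_k\mathbf x_k^\top$.

**Lemma 1** Under Assumption 1, there is a sequence $\delta\to0$ such that the following hold with probability tending to one.

(a) $|\mathbf u^\top(\Sigma_m-\mathbf I)\mathbf w|\le\delta\|\mathbf u\|_*\|\mathbf w\|_*$ for $m\in\{m_0,K\}$ and all $\mathbf u,\mathbf w$.

(b) $q_0^{-1}\sum_{k\in A}\mathbf x_k^\top\mathbf u\le\delta\sqrt s\,\|\mathbf u\|_*$ for all $\mathbf u$ and all sets $A$ of $q_0$ systems.

(c) $|\mathbf x_k^\top\mathbf x_l|\le\sqrt{8d\log K}$ for all $k\ne l$.

*Proof.* Sorting the entries of $\mathbf u$ by magnitude splits it into $s$-sparse pieces whose $\ell_2$ norms sum to at most $\|\mathbf u\|_*$. Hence it suffices to prove (a) and (b) for $s$-sparse vectors with $\ell_2$ norms on the right-hand side.

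For fixed $\delta$, all principal submatrices of $\Sigma_m-\mathbf I$ of order $2s$ have operator norm at most $\delta$, with probability tending to one, when $m/R\to\infty$ (Baraniuk et al. 2008). This gives (a).

For an $s$-sparse unit vector, the average in (b) is sub-Gaussian with variance proxy $1/q_0$. A union bound over $A$, the support, and a $1/2$-net bounds it by $O\big(\sqrt{\log K+s\log d/q_0}\big)=o(\sqrt s)$. Part (c) follows from Hoeffding's inequality. ∎

From now on, $\mathbf X$ is assumed to have these properties.

### 2.2 LASSO Estimation

Let $\pi_t$ denote the system sampled in stage $t$. A LASSO estimator based on $T_1$ samples is any
$$\hat\theta(\lambda)\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\Big\{\frac1{2T_1}\sum_{t=1}^{T_1}(y_{\pi_t,t}-\mathbf x_{\pi_t}^\top\theta)^2+\lambda\|\theta\|_1\Big\}.$$
Our bounds apply to every minimizer.

### 2.3 Main Problem

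We use the indifference-zone criterion of Bechhofer (1954). Let $\Theta$ be the set of all $\theta$ with $\|\theta\|_0\le s$ for which one expected payoff exceeds all the others by at least $\Delta$.

A policy $\pi$ chooses $\pi_1,\dots,\pi_T$ sequentially and then selects a system $\hat k$. It may be randomized and may depend on $\mathbf X,s,\Delta,\sigma$, and $T$. The history up to stage $t$, including the random seed, generates the $\sigma$-field $\mathscr F_t$. The worst-case and minimax probabilities of false selection are
$$P^\pi(T):=\sup_{\theta\in\Theta}\mathsf P_\theta(\hat k\text{ is not the best system}),\qquad P^*(T):=\inf_\pi P^\pi(T).$$
We write $P^*_{\rm st}(T)$ for the infimum over static policies, whose sample counts are deterministic and whose selection rule is arbitrary. In all proofs we rescale so that $\sigma=1$.

## 3 IMPACT OF THE REGULARIZATION PARAMETER

The LASSO can underestimate the best system in two ways. The relevant coefficients may be shrunk too much, or irrelevant coefficients may enter with unfavorable signs. Increasing $\lambda$ makes the first error more likely and the second less likely. For $T>T_c$, balancing them leads to
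$$\mathcal E(T):=\begin{cases}(\sqrt C-\sqrt R)^2,&T\le4T_c,\\ C/2-R,&T\ge4T_c,\end{cases}\qquad
\lambda^*(T):=\begin{cases}\sigma\sqrt{2\log(d/s)/T},&T\le4T_c,\\ \dfrac\Delta s\Big(\dfrac14+\dfrac{T_c}T\Big),&T\ge4T_c.\end{cases}\tag{1}$$

**Proposition 1** Suppose that Assumption 1 holds, and fix $\epsilon\in(0,1/20]$. Let $T>T_c$, and divide $T_1\ge(1-3\epsilon/2)T$ samples equally among the first $m\in\{m_0,K\}$ systems. Let $1+5\epsilon\le\lambda/\lambda^*(T)\le1+6\epsilon$. Then, for large $K$, uniformly in $T$ and in $s$-sparse $\theta_0$,
$$\|\hat\theta(\lambda)-\theta_0\|_1\le(1-2\epsilon)\Delta\qquad\text{and}\qquad\|\hat\theta(\lambda)-\theta_0\|_*\le c_\epsilon\Delta/\sqrt s$$
with probability at least $1-\exp(-\mathcal E(T)+19\epsilon C)$. The constant $c_\epsilon$ depends only on $\epsilon$.

*Proof.* Put $u=\Delta/s$, $u_0=\sqrt{2\log(d/s)/T}<u$, and $\eta=\min\{u-u_0,u/2\}$. Checking the two cases in (1) gives $\max\{u_0,u/4\}\le\lambda^*\le u$ and
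$$\eta(u-\lambda^*)-\frac{\eta^2}2=\frac{\mathcal E}{Ts},\qquad\eta(x-\lambda^*)\le\frac{x^2-u_0^2}2\quad\text{for all }x\ge\lambda^*.\tag{2}$$
Let $\mathcal E'=\mathcal E-18\epsilon C$, which we may assume is positive. Let $I$ be a set of $s$ indices containing the support of $\theta_0$.

*Step 1: the aggregate noise.* Let $\mathbf z=T_1^{-1}\sum_t\varepsilon_{\pi_t,t}\mathbf x_{\pi_t}$, which has law $N(0,\Sigma_m/T_1)$. Put $\tilde{\mathbf z}=\sqrt{1-3\epsilon}\,\mathbf z$ and $M=\lceil9/\epsilon\rceil$. For $J\subset I^c$ with $|J|\le Ms$, Lemma 1(a) and the chi-squared moment generating function give
$$\mathsf E\exp\big(T\|\tilde{\mathbf z}_{I\cup J}\|_2^2/2\big)\le\epsilon^{-(M+1)s/2}.$$
There are at most $e^s(d/s)^p$ sets of size $p$. Therefore, outside an event of probability $e^{-\mathcal E'+O(s)}\le e^{-\mathcal E+19\epsilon C}$,
$$\|\tilde{\mathbf z}_{I\cup J}\|_2^2\le2\mathcal E'/T+|J|u_0^2\qquad\text{for all such }J.\tag{3}$$

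Assume (3), and now let $J=\{j\notin I:|\tilde z_j|>(1+\epsilon)\lambda^*\}$. If $J$ had a subset of size $Ms$, then (3) would give $2\epsilon Ms(\lambda^*)^2\le su^2\le16s(\lambda^*)^2$, which is false. Hence (3) applies to $J$. Moreover, $|z_j|\le(1+2\epsilon)|\tilde z_j|$, so $|z_j|\le\lambda-\epsilon\lambda^*$ outside $I\cup J$.

*Step 2: soft thresholding.* Let $\tilde\theta$ be the result of soft thresholding $\theta_0+\mathbf z$ at level $\lambda$, and put $\mathbf h=\tilde\theta-\theta_0$. This vector vanishes outside $I\cup J$, and
$$\frac{\|\mathbf h\|_1}{1+6\epsilon}\le\sum_{j\in I}(|\tilde z_j|+\lambda^*)+\sum_{j\in J}(|\tilde z_j|-\lambda^*).$$
Multiply by $\eta$, use $\eta|x|\le(x^2+\eta^2)/2$ on $I$, and apply (2) and (3). Since $\eta\Delta\le2C/T$, we obtain
$$\frac{\eta\|\mathbf h\|_1}{1+6\epsilon}\le\frac{\mathcal E'}T+s\Big(\frac{\eta^2}2+\eta\lambda^*\Big)=\eta\Delta-\frac{18\epsilon C}T\le(1-9\epsilon)\eta\Delta.$$
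Thus $\|\mathbf h\|_1\le(1-3\epsilon)\Delta$. By (3), we also have $\|\mathbf h\|_*=O(u\sqrt s)$.

*Step 3: comparison with the LASSO.* Let $F$ be the LASSO objective. The vector $\mathbf z-\mathbf h$ is a subgradient of $\lambda\|\cdot\|_1$ at $\tilde\theta$. Expanding the quadratic part of $F$ therefore gives
$$F(\tilde\theta+\mathbf w)-F(\tilde\theta)\ge\tfrac12\|\mathbf w\|_2^2+\epsilon\lambda^*\|\mathbf w_{(I\cup J)^c}\|_1+\mathbf w^\top(\Sigma_m-\mathbf I)(\mathbf h+\mathbf w/2).$$
Take $\|\mathbf w\|_*=\epsilon u\sqrt s$. Because
$$\|\mathbf w\|_*\le(1+\sqrt{M+1})\|\mathbf w\|_2+\|\mathbf w_{(I\cup J)^c}\|_1/\sqrt s,$$
the first two terms sum to at least a positive constant times $su^2$. The last term is $o(su^2)$ by Lemma 1(a). By convexity, every minimizer satisfies $\|\hat\theta-\tilde\theta\|_*<\epsilon\Delta/\sqrt s$, and both claims follow. ∎

## 4 MAIN RESULTS

### 4.1 Proposed Sampling Policy

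Our policy uses the LASSO to form a shortlist. It then applies a version of median elimination (Even-Dar et al. 2006) to that list.

> **Algorithm 1** Dynamic sampling policy $\pi(m,q,\lambda,\epsilon)$
>
> 1. Take $\lfloor(1-\epsilon)T/m\rfloor$ samples from each of the first $m$ systems, and compute $\hat\theta(\lambda)$.
> 2. Among all $K$ systems, retain the $q$ with the largest values of $\mathbf x_k^\top\hat\theta(\lambda)$. Set $n_0=\lfloor\epsilon T/(8q)\rfloor$.
> 3. In round $i=1,2,\dots$, take $in_0$ new samples from each retained system, and keep the half (rounded up) with the largest new sample means.
> 4. When one system remains, select it.

Round $i$ involves at most $4q2^{-i}$ systems, so Step 3 uses at most $8qn_0\le\epsilon T$ samples. By Markov's inequality, that round discards the best system with probability at most $2\exp(-in_0\Delta^2/(4\sigma^2))$. Hence Step 3 discards it with probability at most
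$$3\exp\big(-n_0\Delta^2/(4\sigma^2)\big).\tag{4}$$

Let $U:=T\Delta^2/(2\sigma^2K)$. This is the exponent available without features.

**Proposition 2** Suppose that Assumption 1 holds, and fix $\epsilon\in(0,1/20]$. The following hold for large $K$.

(a) For all $T>T_c$, Algorithm 1 with $m=m_0$, $q=q_0$, and $\lambda$ as in Proposition 1 satisfies $P^\pi(T)\le2\exp(-\mathcal E(T)+19\epsilon C)$.

(b) If Assumption 2 also holds, $T\le T_c$, and $U\to\infty$, then Algorithm 1 with $m=K$, $q=\lceil K/\sqrt U\rceil$, and $\lambda=0$ satisfies $P^\pi(T)\le3e^{-(1-4\epsilon)U}$.

*Proof.* (a) Proposition 1 applies because $T\ge2sR$ and hence $T/m_0\to\infty$. On its event, the best payoff is underestimated by at most $(1-2\epsilon)\Delta$. Every rival $k$ that is ranked at least as high therefore has $\mathbf x_k^\top(\hat\theta-\theta_0)\ge2\epsilon\Delta$. If there were $q_0$ such rivals, Lemma 1(b) would give $2\epsilon\le\delta c_\epsilon$, which fails for large $K$. So the best system is retained. Since $q_0=o(s)$, the bound (4) is at most $e^{-C}$.

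(b) By Lemma 1(c), $\mathbf X^\top\mathbf X$ is strictly diagonally dominant, so the fitted values are the sample means. Step 2 can lose the best system in only two ways. Its sample mean may be too low by $(1-\epsilon)\Delta$, which has probability at most $e^{-(1-4\epsilon)U}$. Otherwise, $q$ sample means must be too high by $\epsilon\Delta$, which has probability at most $(eK/q)^qe^{-q\epsilon^2U/2}$. Since $U=o(s)$, we have $q\to\infty$, so this is at most $e^{-U}$. The bound (4) is also at most $e^{-U}$. ∎

### 4.2 The Minimax Probability of False Selection

Our main theorem shows that no policy improves on these guarantees to leading order.

**Theorem 1** Suppose that Assumptions 1 and 2 hold.

(i) Let $\limsup T/T_c<1$. Then $P^*(T)\to1$ if $U\to0$, and $P^*(T)$ is bounded away from zero if $U$ is bounded. If $U\to\infty$, then
$$-\log P^*(T)\sim\frac{T\Delta^2}{2\sigma^2K},$$
and this exponent is attained without using the features.

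(ii) Let $\liminf T/T_c>1$. Then
$$-\log P^*(T)\sim\mathcal E(T).$$
Algorithm 1 attains this exponent with $m=m_0$, $q=q_0$, $\lambda=(1+5\epsilon)\lambda^*(T)$, and $\epsilon\to0$ sufficiently slowly.

The transition is abrupt. As the budget crosses $T_c$, the exponent jumps from $o(s)$ to order $s\log d$. If $K\gg s^2\log d$, the minimax probability of false selection falls from nearly one to $d^{-\Omega(s)}$.

### 4.3 Optimal Large Deviations Rates

We next let $T\to\infty$ before $K\to\infty$, which corresponds to the criterion of Ahn et al. (2024). Let $\gamma^*$ denote either the limit inferior or the limit superior of $-T^{-1}\log P^*(T)$. Define $\gamma^*_{\rm st}$ from $P^*_{\rm st}(T)$ in the same way.

**Theorem 2** Under Assumption 1,
$$\gamma^*\sim\frac{\Delta^2}{4\sigma^2s}\qquad\text{and}\qquad\gamma^*_{\rm st}\sim\frac{\Delta^2}{16\sigma^2s}.$$
Algorithm 1 attains the first rate with a budget-independent $\lambda\sim\Delta/(4s)$. The second is attained by equal allocation and selection of the largest LASSO fitted value, with a budget-independent $\lambda\sim\Delta/(8s)$.

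**Remark 1** If $\mathbf X$ has full column rank, the LASSO optimality conditions under equal allocation show that the fitted values differ from the sample means by $O(\lambda)$. Any tuning with $\lambda\to0$ as $T\to\infty$ therefore has the worst-case rate $\Delta^2/(4\sigma^2K)$ of the sample means. Keeping $\lambda$ at the level in Theorem 2 improves the static rate by a factor asymptotic to $K/(4s)$.

## 5 LOWER BOUNDS AND PROOFS OF THE THEOREMS

Fix a policy $\pi$, and write $P^\pi=P^\pi(T)$. All error terms below are uniform in $\pi$.

Suppose that the observations have predictable means $g_t$ under one normal model and $g_t'$ under another. Under the first model, the log-likelihood ratio is $A+M$, where $A=\frac12\sum_t(g_t-g_t')^2$ and $M=\sum_t(g_t-g_t')\varepsilon_{\pi_t,t}$. The exponential martingale gives
$$\mathsf P(M>x,\ A\le y)\le e^{-x^2/(4y)}\qquad(x,y>0).\tag{5}$$

Set
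$$\omega=4\sqrt{s\log K},\qquad n=s-\lceil\omega\rceil,\qquad a=\frac\Delta{n-2\omega},\qquad\nu=na^2.$$
Then $n\sim s$, $an\sim\Delta$, and $\nu T/2\sim C$.

For $p\in\{n,2n\}$, a *$p$-tuple* is a list $V=(\mathbf v_1,\dots,\mathbf v_p)$ of vectors in $\{-1,1\}^K$. Its sums are $S_l=\sum_bv_{bl}$. It is *regular* if $|S_l|\le\omega$ for all $l$ and $|\sum_bv_{bk}v_{bl}|\le\omega$ for all $k\ne l$. Let $\mathcal R$ be the set of regular tuples. By Hoeffding's inequality, a uniform tuple is regular with probability at least $1-2K^{-2}$. Any $p$ rows of $\mathbf X$, that is, any $p$ features, form a $p$-tuple.

### 5.1 Midpoints

Suppose that the distinct features $j_1,\dots,j_{2n}$ form a regular tuple. We call $\theta'=\frac a2\sum_b\mathbf e_{j_b}$ a *midpoint*, where $\mathbf e_j$ is the $j$-th unit vector. For each system $k$, define
$$\theta^k=\theta'+\frac a2\sum_bx_{kj_b}\mathbf e_{j_b}.$$
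This vector has at most $n+\omega/2\le s$ non-zero entries, all equal to $a$. It gives system $k$ a payoff of at least $a(n-\omega/2)$ and every other system a payoff of at most $a\omega$. Thus $\theta^k\in\Theta$, with best system $k$.

**Lemma 2** Suppose that Assumption 1 holds and $T\ge T_c$, and fix $\epsilon\in(0,1/5]$. Suppose that $N\ge1$ midpoints $\theta'$ have pairwise disjoint events $B_{\theta'}\in\mathscr F_T$ with $\mathsf P_{\theta'}(B_{\theta'})\ge e^{-\epsilon C}$. Then, for large $K$,
$$P^\pi\ge\max\{1,N(d+1)^{-s}\}\exp(-C/2-5\sqrt\epsilon\,C).$$

*Proof.* Fix $\theta'$ with support $J$, and write $\log(d\mathsf P_{\theta'}/d\mathsf P_{\theta^k})=A_k+M_k$ as above. On every path, Lemma 1(a) gives
$$\frac1K\sum_kA_k=\frac{a^2}8\sum_t(\mathbf x_{\pi_t})_J^\top\Sigma_K(\mathbf x_{\pi_t})_J\le(1+o(1))\frac C2.$$
Hence at least a fraction $\epsilon/2$ of the systems satisfy $A_k\le(1+\epsilon)C/2$ and $k\ne\hat k$. By (5), the event $\{M_k>3\sqrt\epsilon C,\ A_k\le C\}$ has probability at most $e^{-9\epsilon C/4}$. Changing measure yields
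$$\frac1K\sum_k\mathsf P_{\theta^k}(B_{\theta'},\ \hat k\ne k)\ge\exp(-C/2-5\sqrt\epsilon\,C).$$

Now sum over $\theta'$. For fixed $k$, the vector $\theta^k$ takes at most $\min\{N,(d+1)^s\}$ values. By disjointness, the terms that share one value sum to at most $P^\pi$. ∎

### 5.2 A Uniform Covering Lemma

Call a density $r$ with respect to the uniform law on $p$-tuples *admissible* if $r(V)=\prod_lr_l(S_l)$, where each factor has mean one and takes values in $(0,K^3]$. Let $\rho$ be the corresponding law, and let $D(r)=\mathsf E_\rho\log r$. For $I\subset\{1,\dots,p\}$, let $r_I$ be the density of the marginal law of $V_I=(\mathbf v_b)_{b\in I}$.

**Lemma 3** For admissible $r$, we have $D(r_I)\le(|I|/p)D(r)$. Moreover, for $\epsilon\in(0,1)$ and $x>0$,
$$\rho\big(|\log r_I-D(r_I)|>\epsilon D(r_I)+x\big)\le2\exp\Big(-\frac{\epsilon x}{20\log K}\Big).$$

*Proof.* The vectors $\mathbf v_b$ are exchangeable under $\rho$, so the entropy of $V_I$ divided by $|I|$ is non-increasing in $|I|$ (Han 1978). This is the first claim.

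For $\kappa=\pm\epsilon/(20\log K)$ and $0<y\le K^3$,
$$y^{1+\kappa}-1-(1+\kappa)(y-1)\le\kappa(1+\kappa)K^{3\kappa}(y\log y-y+1).$$
Indeed, both sides and their first derivatives vanish at $y=1$, and their second derivatives are ordered. Under the uniform law, $r_I$ is a product over $l$ of independent mean-one factors bounded by $K^3$. Applying the inequality to each factor gives
$$\mathsf E_\rho r_I^\kappa\le\exp\big(\kappa D(r_I)+|\kappa|\epsilon D(r_I)\big).$$
Markov's inequality completes the proof. ∎

An event is *additive* if it has the form $\{\sum_lh_l(S_l)\ge0\}$ for real functions $h_l$. Choose $p$ disjoint blocks of features, each consisting of $H=K^7$ cells of $d'=\lfloor d/(pH)\rfloor$ features. Let $\operatorname{Avg}$ denote the average over all tuples formed by taking one row of $\mathbf X$ from each block.

**Lemma 4** Suppose that Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1)$. For large $K$, with probability at least $1-e^{-K}$ over $\mathbf X$,
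$$\operatorname{Avg}\big[r\,\mathbb I_{\mathcal A\cap\mathcal R}\big]\ge\rho(\mathcal A\cap\mathcal R)-3/K$$
simultaneously for all additive $\mathcal A$ and all admissible $r$ with $D(r)\le(1-\epsilon)p\log d$.

*Proof.* *Step 1: a finite family.* Round each $r_l$ down to a multiple of $K^{-2}$, and call the resulting product $r'$. Then $r'\le r$ and $\mathsf E(r-r')\le1/K$, where the expectation is under the uniform law.

Additive events are traces of homogeneous half-spaces of dimension $K(p+1)$ on $(p+1)^K$ points. By Sauer's lemma, there are at most $((p+1)^K+1)^{K(p+1)}$ of them. There are at most $(K^5+1)^{K(p+1)}$ choices of $r'$. Hence at most $e^{K^4}$ functions $f=r'\mathbb I_{\mathcal A\cap\mathcal R}$ arise. It suffices to show, for each of them, that
$$\mathsf P(\operatorname{Avg}f<\mathsf Ef-2/K)\le e^{-K^5/4}.\tag{6}$$

*Step 2: truncation.* Fix $f$ and one density $r$ from which it arises. Let $g$ equal $f$ on the event that $r_I\le d^{(1-\epsilon/2)|I|}$ for every non-empty $I$, and let $g$ be zero otherwise. Apply Lemma 3 with $\epsilon/4$ and $x=\epsilon|I|\log d/4$. By Assumption 2,
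$$\mathsf E(f-g)\le2\sum_{i\ge1}p^i\exp\Big(-\frac{\epsilon^2i\log d}{320\log K}\Big)\le\frac1K.$$
Moreover, $\mathsf E[g\mid V_I]\le d^{(1-\epsilon/2)|I|}$ and $\mathsf Eg\le1$. Two tuples of rows that share their features at exactly the positions in $I$ therefore satisfy $\mathsf E[g(V)g(V')]\le d^{(1-\epsilon/2)|I|}$.

Choose one cell in each block, and let $Z$ be the average of $g$ over the tuples from these cells. Since $d'=d^{1-o(1)}$,
$$\mathsf EZ=\mathsf Eg,\qquad\mathsf EZ^2\le\big(1+d^{1-\epsilon/2}/d'\big)^p\le2.$$

*Step 3: amplification.* We use the averaging argument of Hoeffding (1963). Simultaneous cyclic shifts partition the $H^p$ choices of cells into families of size $H$. Within a family the cells are disjoint, so the corresponding copies of $Z$ are independent. By convexity and $Z\ge0$, for $\xi>0$,
$$\mathsf Ee^{-\xi H\operatorname{Avg}g}\le(\mathsf Ee^{-\xi Z})^H\le\exp(-\xi H\,\mathsf Eg+\xi^2H).$$
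Markov's inequality with $\xi=1/(2K)$ proves (6). ∎

Let $\mathbf X^{(k)}$ be obtained from $\mathbf X$ by replacing $x_{lj}$ with $x_{lj}x_{kj}$ for every $l\ne k$. It is again a uniform sign matrix. Under Assumption 2, we may therefore fix $\mathbf X$ so that Lemma 4 holds for $\mathbf X$ and for every $\mathbf X^{(k)}$.

### 5.3 An Auxiliary Experiment

In this subsection, Assumptions 1 and 2 hold and $C=O(R)$. Put $R_0=n\log d\sim R$.

We run the same policy on artificial observations. Draw a fresh uniform $2n$-tuple $V=(V^+,V^-)$, whose halves have sums $S_l^+$ and $S_l^-$, and put $\mu_l=aS_l^+$. Given a stopping time $\tau\le T$ of $(\mathscr F_t)$ and a number $\beta\in(0,1]$, let the observation in stage $t$ be normal with unit variance and mean
$$g_t=\begin{cases}\frac a2(S^+_{\pi_t}+S^-_{\pi_t}),&t\le\tau,\\ \bar\mu_t+\beta(\mu_{\pi_t}-\bar\mu_t),&t>\tau,\end{cases}\qquad\text{where }\bar\mu_t=\mathsf E[\mu_{\pi_t}\mid\mathscr F_{t-1}].$$
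This recursively defines a law $\mathsf Q$. Let $r_t$ and $r_t^+$ be the posterior densities of $V$ and $V^+$ given $\mathscr F_t$. Put $D_t=D(r_t)$ and $D_t^+=D(r_t^+)$. Every stopping time used below satisfies $D_\tau=O(R)$.

Both posteriors factor over the systems. The factors of $r_t^+$ depend only on $S_l^+$. For $t\le\tau$, those of $r_t$ depend only on $S_l^++S_l^-$. Each value of each factor has $\mathsf Q$-mean one, also at a stopping time. Markov's inequality and a union bound show that $r_\tau$ and $r_T^+$ are admissible with probability $1-o(1)$. Exchangeability gives $D_\tau^+\le D_\tau/2$.

Define
$$A=\frac12\sum_t(g_t-\mu_{\pi_t})^2,\qquad G=\log r_\tau(V)-\log r_\tau^+(V^+).$$

**Lemma 5** Fix $\epsilon\in(0,1/20]$. Under $\mathsf Q$,
$$\mathsf E[A\mid\mathscr F_\tau]\le\nu\tau/4+(1-\beta)^2\nu(T-\tau)/2+o(R).\tag{7}$$
Moreover, with probability $1-o(1)$,
$$D_T^+\le D_\tau/2+\beta^2\nu(T-\tau)/2+o(R),\qquad G\ge(1-3\epsilon)D_\tau/2-o(R).\tag{8}$$

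*Proof.* We first show that $\operatorname{Var}(\mu_l\mid\mathscr F_t)\le\nu$. Convolution preserves log-concavity of sequences. Hence the posterior mass function $f$ of $(S_l^++n)/2$ is a binomial mass function times a positive log-concave function.

Following the comparison in Whitt (1985), let $f_0$ be the binomial mass function with $n$ trials and the same mean as $f$. The set $\{f\ge f_0\}$ is an interval $[i_1,i_2]$, so
$$\sum_i(f(i)-f_0(i))(i-i_1)(i-i_2)\le0.$$
Thus $f$ has variance at most $n/4$, as required. This gives the second term of (7).

Given $\mathscr F_\tau$, the $2n$ signs belonging to system $l$ are exchangeable. Therefore $\mathsf E[(S_l^+-S_l^-)^2\mid\mathscr F_\tau]\le4n^2/(2n-1)$, which gives the first term.

Next, write $D_t^+=\sum_lD_{l,t}^+$ according to the factors of $r_t^+$. Each summand is a submartingale in $[0,n]$, and only the summand of the sampled system changes in a given stage. For $t>\tau$, the conditional mean of the increment is the conditional mutual information between $V^+$ and the new observation. By the variance bound, it is at most $\beta^2\nu/2$. Since the summands are non-negative submartingales, the martingale part has variance at most
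$$\sum_l\sum_t\mathsf E(D^+_{l,t}-D^+_{l,t-1})^2\le\sum_l\mathsf E(D_{l,T}^+)^2\le n\,\mathsf ED_T^+=o(R^2).$$
Chebyshev's inequality proves the first bound in (8). The second follows from Lemma 3 with $x=n$, applied to $r_\tau$ and its marginal $r_\tau^+$. ∎

We now transfer the auxiliary experiment to the original problem. Let $Y$ be the complete history, and let $Q(Y\mid V^+)$ be its auxiliary likelihood. Let $P_k(Y\mid V^+)$ be its likelihood when system $k$ has mean $an$ and each other system $l$ has mean $\mu_l$. Put
$$L_k=\log\frac{Q(Y\mid V^+)}{P_k(Y\mid V^+)}.$$
Under $\mathsf Q$, let $k$ be uniform on $\{1,\dots,K\}$ and independent of everything else.

**Lemma 6** For fixed $\epsilon\in(0,1)$, uniformly in real $c$,
$$P^\pi\ge e^{-c}\Big[\mathsf Q\big(L_k\le c,\ D_T^+\le(1-\epsilon)R_0\big)-o(1)\Big].$$

*Proof.* Fix $k$, and suppose that rows $j_1,\dots,j_n$ of $\mathbf X^{(k)}$ form a regular tuple $V^+$. The parameter $a\sum_bx_{kj_b}\mathbf e_{j_b}$ belongs to $\Theta$, has best system $k$, and has likelihood $P_k(Y\mid V^+)$. Averaging over these parameters gives
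$$P^\pi\ge e^{-c}\,\mathsf E_{\mathsf Q}\Big[\mathbb I\{\hat k\ne k\}\operatorname{Avg}\big[r_T^+\,\mathbb I_{\{L_k\le c\}\cap\mathcal R}\big]\Big].$$
For fixed $Y$, the event $\{L_k\le c\}$ is additive. Apply Lemma 4 whenever $r_T^+$ is admissible and $D_T^+\le(1-\epsilon)R_0$, and then average over $k$. Irregularity, inadmissibility, and the event $\{\hat k=k\}$ each have probability $o(1)$. ∎

After stage $\tau$, the likelihood does not involve $V^-$. Consequently,
$$L_k=A_k+M_k-G,\qquad A_k\le A+\frac12\sum_{t:\pi_t=k}(g_t-an)^2,\tag{9}$$
where $(A_k,M_k)$ satisfies (5). Since $|g_t|\le an$, the last sum has mean $O(T\Delta^2/K)=o(R)$. Together with (5) and (7), this shows that
$$L_k\le A-G+o(R)\quad\text{with probability }1-o(1).\tag{10}$$

### 5.4 Proof of Theorem 1

Proposition 2 gives the upper bounds on $P^*(T)$. For the lower bounds, we pass to a subsequence along which $T/T_c\to x\in[0,\infty]\setminus\{1\}$. In each case, $\epsilon$ is small and fixed, and it is sent to zero at the end.

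*Case 1: $x<1$.* Take $\tau=0$ and $\beta=1$, so that $A=G=0$. By (8), we have $D_T^+\le(1-\epsilon)R_0$ with probability $1-o(1)$. Let $N_k$ be the number of samples from system $k$, which has mean $T/K$. When $V^+$ is regular, (9) gives $A_k\le(1+o(1))N_k\Delta^2/2$.

If $U\to0$, then $L_k\to0$ in probability, and Lemma 6 gives $P^\pi\to1$. If $U$ is bounded, then $L_k$ is bounded in probability, so $P^\pi$ is bounded away from zero. If $U\to\infty$, Markov's inequality and (5) give $L_k\le(1+2\epsilon)U$ with probability at least $\epsilon/2$. Lemma 6 then gives $-\log P^\pi\le(1+3\epsilon)U$.

*Case 2: $1<x\le4$.* Take $\tau=0$ and $\beta^2=(1-2\epsilon)R/C$. Again, (8) gives $D_T^+\le(1-\epsilon)R_0$ with probability $1-o(1)$. By (7) and Markov's inequality, $A\le(1-\beta)^2C+\epsilon C$ with probability at least $\epsilon/2$. Lemma 6 and (10) give
$$-\log P^\pi\le(\sqrt C-\sqrt R)^2+O(\epsilon C).$$

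*Case 3: $4<x<\infty$.* Take $\beta=1/2$, and let $\tau$ be the first stage $t$ at which one of the following holds:
$$D_t/2\ge(1-2\epsilon)R_0,\tag{11}$$
$$D_t/2+\nu(T-t)/8\le(1-2\epsilon)R_0.\tag{12}$$
Informally, (11) says that the policy has gathered nearly enough information to identify a midpoint. Condition (12) says that too little budget remains to identify even half of its features.

Neither condition holds at $t=0$, and at least one holds at $t=T$. In one stage, $D_t$ changes by at most $2n=o(R)$. Hence the condition that holds at $\tau$ is an equality up to $o(R)$.

Suppose first that (11) holds at $\tau$ with probability at least $1/2$. On this event, $D_\tau\le2(1-\epsilon)R_0$. Outside a further event of probability $o(1)$, the density $r_\tau$ is admissible and gives mass at least $1/2$ to $\mathcal R$. By Lemma 3, it then gives mass $1-o(1)$ to the additive event $\{\log r_\tau\ge2(1-4\epsilon)R_0\}$.

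By Lemma 4, there is thus an event in $\mathscr F_\tau$, of $\mathsf Q$-probability at least $1/3$, on which some regular $2n$-tuple of rows of $\mathbf X$ satisfies $r_\tau\ge e^{2(1-4\epsilon)R_0}$. Partition this event into sets $B_{\theta'}$ according to the midpoint of the first such tuple in a fixed ordering. On $\mathscr F_\tau$, the ratio $d\mathsf P_{\theta'}/d\mathsf Q$ is the value of $r_\tau$ at that tuple. Therefore,
$$\sum_{\theta'}\mathsf P_{\theta'}(B_{\theta'})\ge\tfrac13e^{2(1-4\epsilon)R_0}.$$
The sum has at most $d^{2n}=e^{2R_0}$ terms, each at most one. So at least $\frac16e^{2(1-4\epsilon)R_0}$ terms are at least $\frac16e^{-8\epsilon R_0}\ge e^{-3\epsilon C}$. Lemma 2, applied with $3\epsilon$, gives
$$-\log P^\pi\le C/2-R+O(\sqrt\epsilon\,C).$$

Otherwise, (12) holds at $\tau$ with probability at least $1/2$. On this event, (8) gives $D_T^+\le(1-\epsilon)R_0$, apart from a set of probability $o(1)$. Given $\mathscr F_\tau$, Markov's inequality shows that $A$ exceeds the bound in (7) by at most $\epsilon C$ with probability at least $\epsilon/2$. By (8) and (10), with total probability at least $\epsilon/5$ we have both this bound on $D_T^+$ and
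$$\begin{aligned}L_k&\le\frac{\nu\tau}4+\frac{\nu(T-\tau)}8-\frac{D_\tau}2+O(\epsilon C)\\&=\frac{\nu T}4-\Big(\frac{D_\tau}2+\frac{\nu(T-\tau)}8\Big)+O(\epsilon C)=\frac C2-R+O(\epsilon C).\end{aligned}$$
Lemma 6 gives the required bound.

*Case 4: $x=\infty$.* With probability tending to one, the first $2n$ features form a regular tuple. Apply Lemma 2 to this single midpoint, with $B_{\theta'}$ equal to the whole sample space. This gives $-\log P^\pi\le C/2+5\sqrt\epsilon\,C$, and $\mathcal E(T)\sim C/2$. ∎

### 5.5 Proof of Theorem 2

Proposition 2(a) and Case 4 above use only Assumption 1 and are uniform in $T$. The constant $\lambda=(1+6\epsilon)\Delta/(4s)$ lies in the range of Proposition 1 for all large $T$. This proves the statements about $\gamma^*$.

For static sampling, apply Proposition 1 with $m=K$, with $\Delta/2$ in place of $\Delta$, and with $\lambda=(1+6\epsilon)\Delta/(8s)$. On its event, every fitted value has error less than $\Delta/2$, so the selection is correct. The resulting rate is at least $(1-38\epsilon)\Delta^2/(16s)$.

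Conversely, let $\alpha$ be any static allocation, and choose systems $k\ne l$ with $\alpha_k+\alpha_l\le2/K$. Let $J=\{j:x_{kj}\ne x_{lj}\}$. By Lemma 1(c), $|J|\sim d/2$, and every other system disagrees with system $k$ on at least one third of $J^c$. Random selection therefore gives a set $B\subset J^c$ of at most $\lceil3\log K\rceil$ features on which every other system disagrees with system $k$ at least once.

Put $p=s-\lceil3\log K\rceil$, and draw $j_1,\dots,j_{2p}$ independently and uniformly from $J$. Define
$$\theta^{(1)}=2\Delta(\mathbf x_k)_B+\frac\Delta{2p}\sum_{b\le p}x_{kj_b}\mathbf e_{j_b},\qquad\theta^{(2)}=2\Delta(\mathbf x_k)_B+\frac\Delta{2p}\sum_{b>p}x_{lj_b}\mathbf e_{j_b}.$$
Both parameters belong to $\Theta$, with best systems $k$ and $l$, respectively.

The variable $\mathbf x_i^\top(\theta^{(1)}-\theta^{(2)})$ equals $\pm\Delta$ for $i\in\{k,l\}$. For every other $i$, its variance is at most $\Delta^2/(2p)$, and its mean is
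$$\frac{\Delta\,\mathbf x_i^\top(\mathbf x_k-\mathbf x_l)}{2|J|}=O\big(\Delta\sqrt{\log K/d}\big).$$
Some draw therefore satisfies
$$W:=\sum_i\alpha_i\big(\mathbf x_i^\top(\theta^{(1)}-\theta^{(2)})\big)^2\le\Delta^2\Big(\frac1{2p}+\frac2K+O\Big(\frac{\log K}d\Big)\Big)\sim\frac{\Delta^2}{2s}.$$
Every test between these two normal models errs under one of them with probability at least $\Phi(-\sqrt{TW}/2)$, where $\Phi$ is the standard normal distribution function. Hence $\gamma^*_{\rm st}\le(1+o(1))\Delta^2/(16s)$. ∎

## 6 CONCLUDING REMARKS

For random binary features under Assumptions 1 and 2, one policy has the optimal exponent in three regimes. It uses no regularization below $T_c$, the usual $1/\sqrt T$ regularization between $T_c$ and $4T_c$, and a regularization parameter with a positive limit afterwards. The non-vanishing regularization observed by Ahn et al. (2024) is thus optimal at large budgets against all estimators and sampling rules, while the features give no leading-order benefit before the critical budget.

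Several questions remain. Theorem 1 does not resolve the window $T\sim T_c$. Its lower bounds at budgets of order $T_c$ use Assumption 2, so we have not proved them when $d$ is polynomial in $K$, although Proposition 2(a) and Theorem 2 cover that case. The constants are specific to independent sign features, and correlated or unbounded features may change them. Finally, the policy uses $s$ and $\sigma$, and beyond $4T_c$ it also uses $\Delta$. The exact cost of not knowing these quantities is open.
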